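# A Sharp Monotonic Improvement Guarantee for the Analytical Policy Update Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a step the analytical update rule $\pi_{\rm new}\propto\pi_{\rm old}\,e^{A/C}$ of Li, Clavette and He can take while still improving the return. Their guarantee uses $C=\gamma^2\epsilon/(1-\gamma)^3$, where $\gamma\ge 1/2$ and $\epsilon$ bounds the advantage. In a cooperative partially observable game it lets only one agent move at a time. We show that all $N$ agents may move at once, and that the smallest safe coefficient has order

$$\epsilon\,\min\{N^{1/4}(1-\gamma)^{-1/2},\ (1-\gamma)^{-1}\}.$$

Matching counterexamples give the exact leading constant as $N\to\infty$ and $\gamma\to1$ at arbitrary relative rates. The guarantee rests on a new bound on the surrogate error that is linear in the expected KL-Divergence. With about twice the coefficient, it extends to bounded advantage estimates that are no worse than the zero predictor in mean square.

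## 1. Introduction

Trust-region methods improve a policy by maximizing a surrogate of the return minus a penalty for moving away from the current policy. When the penalty dominates the surrogate error, the return cannot decrease. The penalty coefficient is an inverse step size, so the guarantee is useful only if the coefficient is moderate.

The theory of trust region policy optimization (TRPO) penalizes the maximum KL-Divergence over states (Schulman et al., 2015). Li et al. (2022) replaced the maximum by an expectation. This gave them a closed-form update rule, which they extended to cooperative partially observable Markov games. They left three problems open: the coefficient grows like $(1-\gamma)^{-3}$, the agents must take turns, and the advantage must be known exactly.

For one agent that sees the state, the rule is known to improve the return for every coefficient. The coefficient becomes essential when the state is hidden, because the update then changes the distribution of states behind each observation. In this paper, we find the coefficient that is needed in this setting. It grows with the square root of the horizon and the fourth root of the number of agents, until it saturates at half the horizon. At $\gamma=0.99$, the original coefficient is $980{,}100\,\epsilon$. We show that $18\epsilon$ suffices for one agent, $34\epsilon$ for a hundred simultaneous agents, and $50.5\epsilon$ for any number.

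We contribute: (1) a tighter expected-KL bound on the surrogate error; (2) a monotonic improvement guarantee for simultaneous updates under partial observability, with exact or approximate advantages; (3) a characterization of the critical coefficient, up to an absolute factor for all $N$ and $\gamma\ge1/2$, and asymptotically exact for large teams and long horizons.

## 2. Related Work

Performance bounds for local policy search go back to Kakade and Langford (2002) and Schulman et al. (2015). Achiam et al. (2017) bounded the surrogate error by the largest expected advantage times an average total variation distance, which leads to the square root of the expected KL-Divergence. The bound of Li et al. (2022) is linear in that divergence. For finite horizons, Y. Li et al. (2025) used the KL chain rule to lower the horizon exponent from $2$ to $3/2$, in terms of the maximum divergence. We also use the chain rule, but our penalty remains an expectation.

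In cooperative games, Kuba et al. (2022) obtained monotonic improvement through sequential updates. Su and Lu (2022) allowed simultaneous updates at the price of a square-root maximum-KL penalty. For simultaneous exponential updates, Cen et al. (2022) found a safe step size independent of $N$ in one-shot identical-interest games. Alatur et al. (2024) found one of order $N^{-1/2}$ in Markov potential games. None of these analyses has a hidden state.

With a hidden state, policy improvement is only a local property (Jaakkola et al., 1995), and greedy updates can cycle (Russo, 2020). Yang and Doan (2026) study natural policy gradient with internal states in partially observable potential games. Expectation-maximization (EM) gives a different update, which is monotone in decentralized partially observable problems (Kumar and Zilberstein, 2010). We are not aware of earlier work that identifies the safe step size of the exponential rule under partial observability.

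## 3. Preliminaries

### 3.1 Markov Decision Process

We consider a Markov decision process (MDP) with standard Borel state and action spaces, bounded reward $r$, initial distribution $\rho_0$ and discount factor $\gamma\in(0,1)$. The effective horizon is

$$h=\frac{\gamma}{1-\gamma}.$$

A policy $\pi$ has return $J(\pi)=\mathbb E_\pi\sum_t\gamma^tr(s_t,a_t)$, value functions $V_\pi,Q_\pi$, and advantage $A_\pi=Q_\pi-V_\pi$. The law of $s_t$ is $\rho_t^\pi$, and $d^\pi=(1-\gamma)\sum_t\gamma^t\rho_t^\pi$. Throughout, $\epsilon>0$ is any upper bound on $|A_\pi|$ for the current policy.

### 3.2 Partially Observable Markov Game

There are $N\ge1$ agents. At state $s$, a joint observation $o=(o^1,\dots,o^N)$ is drawn from $P_o(\cdot|s)$, possibly with correlated components. Given $o$, the agents independently draw $a^i\sim\pi^i(\cdot|o^i)$. The team reward and the transition depend on $s$ and the joint action $a$. Averaging over $o$ gives a joint policy $\pi(a|s)$ in the underlying MDP, to which the notation above applies.

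Let $\bar{\mathbb E}$ denote expectation over $s\sim d^{\pi_{\rm old}}$, $o\sim P_o(\cdot|s)$ and $a^i\sim\pi^i_{\rm old}(\cdot|o^i)$. The *local advantage* of agent $i$ is

$$A^i(o^i,a^i)=\bar{\mathbb E}\big[A_{\pi_{\rm old}}(s,a)\,\big|\,o^i,a^i\big]\in[-\epsilon,\epsilon].$$

### 3.3 Trust Region Method

The surrogate model is $L_\pi(\pi')=J(\pi)+\frac1{1-\gamma}\mathbb E_{s\sim d^\pi,a\sim\pi'}A_\pi(s,a)$. Theorem 4.1 of Li et al. (2022) states that, for $\gamma\ge1/2$,

$$|J(\pi')-L_\pi(\pi')|\le\frac{C_\pi}{1-\gamma}\,\mathbb E_{s\sim d^\pi}D_{\rm KL}[\pi'\Vert\pi](s),\qquad C_\pi=h^2(1+h)\epsilon. \tag{1}$$

Their Theorem 4.2 concludes that $\pi_{\rm new}\propto\pi_{\rm old}\,e^{A_{\pi_{\rm old}}/C}$ is monotone for $C=C_{\pi_{\rm old}}$. Our proofs use neither statement.

In a game, the factor $e^{A_{\pi_{\rm old}}(s,a)/C}$ depends on information that agent $i$ lacks. To obtain a local policy, we let the agent maximize $\mathbb E_{a^i\sim p}A^i(o^i,a^i)-C\,D_{\rm KL}[p\Vert\pi^i_{\rm old}(\cdot|o^i)]$ over distributions $p$. The solution is

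$$\pi^i_{\rm new}(a^i|o^i)=\pi^i_{\rm old}(a^i|o^i)\,\frac{e^{A^i(o^i,a^i)/C}}{\mathbb E_{b\sim\pi^i_{\rm old}(\cdot|o^i)}\,e^{A^i(o^i,b)/C}}. \tag{2}$$

For $N=1$ and $o=s$, this is the original rule. The trajectory law under $\pi_{\rm new}$ does not depend on the version of $A^i$ that is chosen.

## 4. Analytical Policy Update Rule with a Sharp Improvement Guarantee

Our principal result is the critical value of $C$ in (2). We begin with a bound that strengthens (1).

**Theorem 4.1.** *Let $\pi,\pi'$ be stochastic policies in an MDP with $\gamma\in(0,1)$, and let $\kappa=\sup_s|\mathbb E_{a\sim\pi'}A_\pi(s,a)|\le\epsilon$. Then*

$$|J(\pi')-L_\pi(\pi')|\le\frac{h\kappa+2\epsilon\sqrt h}{1-\gamma}\ \mathbb E_{s\sim d^\pi}D_{\rm KL}[\pi\Vert\pi'](s), \tag{3}$$

$$|J(\pi')-L_\pi(\pi')|\le\frac{\frac{16}3h\kappa+2\epsilon\sqrt h}{1-\gamma}\ \mathbb E_{s\sim d^\pi}D_{\rm KL}[\pi'\Vert\pi](s). \tag{4}$$

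*Proof.* See Appendix A. The argument treats the supremum and the second moment of the expected advantage separately. ∎

In the worst case, (4) lowers the order of $C_\pi$ from $h^3\epsilon$ to $h\epsilon$. For the update rule, the dependence on $\kappa$ gives more: a large $C$ makes $\kappa$ small, which in turn lowers the penalty that is needed. Balancing these effects yields the next theorem.

**Theorem 4.2.** *Let $\gamma\in(0,1)$ and*

$$c_{N,\gamma}=1+\min\Big\{\frac h2,\ \sqrt h\Big(1+\frac{N^{1/4}}{\sqrt2}\Big)\Big\}.$$

*If all agents apply (2) simultaneously with $C\ge c_{N,\gamma}\,\epsilon$, then*

$$J(\pi_{\rm new})-J(\pi_{\rm old})\ \ge\ \frac{2(C-c_{N,\gamma}\epsilon)}{1-\gamma}\sum_i\bar{\mathbb E}\,D_{\rm KL}[\pi^i_{\rm old}\Vert\pi^i_{\rm new}](o^i)\ \ge\ 0.$$

*More generally, suppose that any subset of the agents updates, and that these agents form $m$ groups whose members receive identical observations. Then the statement holds with $c_{m,\gamma}$ in place of $c_{N,\gamma}$.*

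*Proof.* See Appendix B. The logarithm of the joint policy ratio is a sum over agents. This lets us bound the surrogate gain from below one agent at a time and compare it with (3). ∎

Since $h^2(1+h)\ge1+h/2$ for $h\ge1$, the original coefficient is already safe for simultaneous updates by any number of agents. For the local rule (2), this answers the question in Section 6.3 of Li et al. (2022).

Next we show that Theorem 4.2 has the right order. Define the *critical coefficient* $c^*(N,\gamma)$ as the supremum of $C/\epsilon$ over all $N$-agent games, policies and admissible $\epsilon$ for which the simultaneous update (2) strictly decreases $J$. Every larger ratio is safe in all games. Every smaller ratio fails in some game, because $\epsilon$ can be enlarged. Requiring $\epsilon=\sup|A_{\pi_{\rm old}}|$ changes nothing, since one can add an unreachable state.

Let $Z$ be a standard normal variable with density $\varphi$, and put $\psi(z)=\Pr(|Z|\le z)$.

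**Theorem 4.3.**

*(i) There is an absolute constant $c_0>0$ such that, for all $N\ge1$ and $\gamma\in[1/2,1)$,*

$$c_0\min\{h,N^{1/4}\sqrt h\}\ \le\ c^*(N,\gamma)\ \le\ 3\min\{h,N^{1/4}\sqrt h\}.$$

*(ii) Let $\hat c$ be the unique positive solution of*

$$2\hat c=h\,\psi\big(\sqrt N/\hat c\big). \tag{5}$$

*Then $c^*(N,\gamma)/\hat c\to1$ whenever $N\to\infty$ and $\gamma\to1$. In particular, in this limit,*

$$c^*\sim\sqrt{\varphi(0)}\,N^{1/4}\sqrt h\quad\text{if }N/h^2\to0,\qquad\qquad c^*\sim h/2\quad\text{if }N/h^2\to\infty.$$

*The lower bounds hold in finite games with two actions and at most three observations per agent.*

*Proof.* See Appendix C. In the main counterexample, the hidden state runs a sequential test of whether the team has changed its policy. If it detects a change, the team enters a trap in which the new policy loses reward at every step. Decoy states with the same observations induce exactly the update that the test is designed to detect. ∎

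Finally, the guarantee tolerates large estimation errors. For a function $f(o^i,a^i)$, let $f_\circ$ denote $f$ minus its mean over $a^i\sim\pi^i_{\rm old}(\cdot|o^i)$.

**Corollary 4.4.** *Suppose the agents apply (2) with estimates $\hat A^i(o^i,a^i)\in[-\epsilon,\epsilon]$ in place of $A^i$, and that*

$$\sum_i\bar{\mathbb E}\,(\hat A^i_\circ-A^i_\circ)^2\le\sum_i\bar{\mathbb E}\,(A^i_\circ)^2. \tag{6}$$

*If $C\ge(2c_{N,\gamma}+1)\epsilon$, then $J(\pi_{\rm new})\ge J(\pi_{\rm old})$.*

*Proof.* See the end of Appendix B. ∎

## 5. Connections with Prior Work

### 5.1 TRPO

TRPO uses the coefficient $4\gamma\epsilon/(1-\gamma)^2$ on the maximum KL-Divergence. For $\gamma\ge1/2$, (3) has a smaller coefficient and needs only the expected divergence. When $\kappa=O(\epsilon/\sqrt h)$, its order drops to $\epsilon(1-\gamma)^{-3/2}$.

### 5.2 Natural Policy Gradient

Rule (2) is the tabular natural policy gradient update (Kakade, 2001), applied independently by each agent. Its critical coefficient depends on what the agents observe. For $\gamma\ge1/2$:

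| Observations | Critical $C/\epsilon$ | Source |
|---|---|---|
| One agent sees the state | $0$ | Agarwal et al. (2021) |
| All agents see the state | $O(1)$ | Cen et al. (2022), applied at each state |
| All agents share one partial observation | $\Theta(\sqrt h)$ | Theorem 4.2 with $m=1$, and Lemma C.2 |
| Private partial observations | $\Theta(\min\{h,N^{1/4}\sqrt h\})$ | Theorem 4.3 |

Thus hiding the state creates the dependence on the horizon, and private observations create the dependence on team size.

### 5.3 Expectation-Maximization

We bound a likelihood ratio $w$ from below by $1+\log w$. This is the minorization behind EM policy search (Dayan and Hinton, 1997; Kumar and Zilberstein, 2010; Le Roux, 2016). Applied to whole trajectories, it gives the branch $h/2$ of Theorem 4.2. Theorem 4.3 shows that this branch is asymptotically exact when $N\gg h^2$, and too conservative by an unbounded factor when $N\ll h^2$.

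## 6. Limitations and Discussions

### 6.1 Constants for Small Teams and Short Horizons

For fixed $N$ or fixed $\gamma$, we determine $c^*$ only up to an absolute factor, and we do not compute $c_0$. The constant $16/3$ in (4) is not optimized. Bound (4) is uniformly better than (1) for $\gamma\ge0.7$, but need not be near $\gamma=1/2$. Theorem 4.2 improves the update coefficient on the whole range $\gamma\ge1/2$.

### 6.2 Worst-Case Games and Estimation

The state spaces of our counterexamples grow with $N$ and $h$, so structured games may allow longer steps. Condition (6) concerns population errors. We do not study how many samples are needed to meet it.

## 7. Conclusion

The analytical update rule remains monotone when all agents of a partially observable team apply it at once. Its coefficient can be lowered from order $h^3\epsilon$ to order $\epsilon\min\{h,N^{1/4}\sqrt h\}$, and no further. For large teams and long horizons, equation (5) gives the threshold up to a factor $1+o(1)$.

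## Appendix A. Proof of the Policy Performance Bound

We use Pinsker's inequality, the chain rule and data processing for the KL-Divergence, and three further standard facts (Boucheron et al., 2013).

* **Donsker–Varadhan.** For bounded $\phi$, $\ \mathbb E_p\phi\le D_{\rm KL}[p\Vert q]+\log\mathbb E_qe^{\phi}$.
* **Bernstein.** If $X\le b$ has mean zero and variance $v$, then $\log\mathbb Ee^{\lambda X}\le\frac{\lambda^2v}{2(1-\lambda b/3)}$ for $\lambda>0$ with $\lambda b<3$.
* **Hoeffding.** If $X$ has mean zero and lies in an interval of length $2b$, then $\log\mathbb Ee^{\lambda X}\le\lambda^2b^2/2$ for all real $\lambda$.

Put $\bar A(s)=\mathbb E_{a\sim\pi'}A_\pi(s,a)$. Since $\mathbb E_{a\sim\pi}A_\pi(s,a)=0$, Pinsker's inequality gives

$$\bar A(s)^2\le2\epsilon^2\min\big\{D_{\rm KL}[\pi\Vert\pi'](s),\ D_{\rm KL}[\pi'\Vert\pi](s)\big\}. \tag{7}$$

The performance difference identity (Kakade and Langford, 2002) is

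$$J(\pi')-J(\pi)=\sum_t\gamma^t\,\mathbb E_{\rho_t^{\pi'}}\bar A. \tag{8}$$

In each proof below, $K$ denotes the expected divergence in the bound being proved. We may assume that it is finite.

**Proof of (3).** Let $b>\kappa$, $f=\pm\bar A/b$, $p=\rho_t^\pi$ and $q=\rho_t^{\pi'}$. Donsker–Varadhan with $\phi=\log(1+f)$ gives $\mathbb E_p\log(1+f)\le D_{\rm KL}[p\Vert q]+\mathbb E_qf$. The power series of the logarithm gives $f-\log(1+f)\le f^2/(2(1-|f|))$. Using both signs,

$$|\mathbb E_q\bar A-\mathbb E_p\bar A|\le b\,D_{\rm KL}[p\Vert q]+\frac{\mathbb E_p\bar A^2}{2(b-\kappa)}.$$

By the chain rule and data processing, $D_{\rm KL}[p\Vert q]\le\sum_{j<t}\mathbb E_{\rho_j^\pi}D_{\rm KL}[\pi\Vert\pi']$. Multiply by $(1-\gamma)\gamma^t$ and sum over $t$. Since $\sum_{t>j}\gamma^t=h\gamma^j$, equations (7) and (8) yield

$$(1-\gamma)|J(\pi')-L_\pi(\pi')|\le\Big(bh+\frac{\epsilon^2}{b-\kappa}\Big)K.$$

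The choice $b=\kappa+\epsilon/\sqrt h$ proves (3). ∎

**Proof of (4).** We use a total-variance argument in the style of Azar et al. (2013). Let $P_\pi$ be the state transition operator, and set

$$D=V_{\pi'}-V_\pi,\qquad\Delta=\gamma(P_{\pi'}-P_\pi)D,\qquad v=\gamma^2\big(P_\pi D^2-(P_\pi D)^2\big).$$

The Bellman equations give $D=\bar A+\gamma P_{\pi'}D$. Hence $\gamma|D|\le h\kappa$ and $D-\gamma P_\pi D=\bar A+\Delta$. For bounded $f$, telescoping gives

$$\mathbb E_{d^\pi}[f-\gamma P_\pi f]=(1-\gamma)\mathbb E_{\rho_0}f. \tag{9}$$

Taking $f=D$ shows that $(1-\gamma)(J(\pi')-L_\pi(\pi'))=\mathbb E_{d^\pi}\Delta$.

Let $k(s)=D_{\rm KL}[\pi'\Vert\pi](s)$, which bounds the divergence between the next-state laws. Apply Donsker–Varadhan and Bernstein to $\pm\gamma D$, centered under $P_\pi(\cdot|s)$, with $1/\lambda=\frac23h\kappa+y$ and $y>0$. This gives $|\Delta|\le(\frac23h\kappa+y)k+v/(2y)$. Optimizing over $y$,

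$$|\Delta|\le\tfrac23h\kappa\,k+\sqrt{2vk}. \tag{10}$$

By convexity, $(D-\Delta)^2=(\bar A+\gamma P_\pi D)^2\le\bar A^2/(1-\gamma)+\gamma(P_\pi D)^2$. Therefore

$$v\le\gamma(\gamma P_\pi D^2-D^2)+2\gamma D\Delta+h\bar A^2.$$

The first term has nonpositive mean by (9). With (7), we obtain $\mathbb E_{d^\pi}v\le2h\kappa\,\mathbb E_{d^\pi}|\Delta|+2h\epsilon^2K$.

If $K=0$, then (10) finishes the proof. Otherwise put $\zeta=\mathbb E_{d^\pi}|\Delta|/K$. Averaging (10) and applying Cauchy–Schwarz gives

$$\zeta\le\tfrac23h\kappa+2\sqrt{h\kappa\zeta+h\epsilon^2}.$$

Either $\zeta\le\frac23h\kappa$, or squaring gives $\zeta^2\le\frac{16}3h\kappa\zeta+4h\epsilon^2$. In both cases $\zeta\le\frac{16}3h\kappa+2\epsilon\sqrt h$. ∎

## Appendix B. Proof of the Monotonic Improvement Guarantee

Rescale the rewards and $C$ so that $\epsilon=1$. Write $\pi=\pi_{\rm old}$, $\pi'=\pi_{\rm new}$ and $A=A_\pi$. Sums and products over $i$ run over the updating agents.

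We first allow arbitrary functions $f^i(o^i,a^i)\in[-1,1]$ in place of $A^i$ in (2), with $C>1$. Let $u^i(o^i)$ and $v^i(o^i)$ be the mean and variance of $f^i$ under $\pi^i(\cdot|o^i)$. Define

$$g^i=f^i-u^i,\qquad k^i=\log\mathbb E_{a^i\sim\pi^i}e^{g^i/C},\qquad w^i=e^{g^i/C-k^i}.$$

Then $w^i$ is the ratio of the new to the old policy of agent $i$, and $k^i=D_{\rm KL}[\pi^i_{\rm old}\Vert\pi^i_{\rm new}](o^i)$. Since $g^i\le1-u^i$, Bernstein's inequality gives

$$\frac{v^i}{C}\ge\Big(2C-\frac23(1-u^i)\Big)k^i. \tag{11}$$

Set

$$w=\prod_iw^i,\qquad\bar K=\sum_i\bar{\mathbb E}k^i,\qquad G=\bar{\mathbb E}[(A+1)\log w]=\sum_i\bar{\mathbb E}[(A^i+1)\log w^i].$$

**Lemma B.1.** *With $\kappa$ as in Theorem 4.1,*

$$(1-\gamma)(J(\pi')-J(\pi))\ge G-\min\{h,\ h\kappa+2\sqrt h\}\,\bar K.$$

*Proof.* We have $\bar{\mathbb E}w=1$, $\bar{\mathbb E}A=0$ and $A+1\ge0$. Hence

$$(1-\gamma)(L_\pi(\pi')-J(\pi))=\bar{\mathbb E}[wA]=\bar{\mathbb E}[(w-1)(A+1)]\ge G.$$

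Data processing from $(o,a)$ to $a$ gives

$$D_{\rm KL}[\pi\Vert\pi'](s)\le\mathbb E\Big[\sum_ik^i(o^i)\,\Big|\,s\Big]. \tag{12}$$

The bound with $h\kappa+2\sqrt h$ now follows from (3).

For the bound with $h$, let $A_t,w_t$ be the values at time $t$, and let $W_t=w_0\cdots w_t$. As above,

$$\mathbb E_{\pi'}A_t=\mathbb E_\pi[(W_t-1)(A_t+1)]\ge\mathbb E_\pi[(A_t+1)\log W_t].$$

Under $\pi$, the variable $A_t$ has mean zero given the history up to $s_t$. The right side therefore equals

$$\mathbb E_\pi[(A_t+1)\log w_t]-\sum_{j<t}\sum_i\mathbb E_\pi k^i(o^i_j).$$

Summing with weights $(1-\gamma)\gamma^t$ gives $G-h\bar K$, and (8) completes the proof. ∎

**Lemma B.2.** *If $\sum_iv^i(o^i)\le m$ almost surely at every state, and $C\ge c_{m,\gamma}$, then $\min\{h,h\kappa+2\sqrt h\}\le2(c_{m,\gamma}-1)$.*

*Proof.* This is immediate if $c_{m,\gamma}=1+h/2$. Otherwise $c_{m,\gamma}=1+\sqrt h+b$, where $2b^2=h\sqrt m$. By (11), $k^i\le v^i/(2(C-1)^2)$. Then (7) and (12) give $\kappa\le\sqrt m/(C-1)\le\sqrt m/b$. Thus $h\kappa\le2b$. ∎

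**Proof of Theorem 4.2.** Take $f^i=A^i=g^i+u^i$. By (11) and $|u^i|\le1$,

$$G=\sum_i\bar{\mathbb E}\Big[\frac{v^i}C-(1+u^i)k^i\Big]\ge\sum_i\bar{\mathbb E}\Big[\Big(2C-\frac53-\frac{u^i}3\Big)k^i\Big]\ge2(C-1)\bar K. \tag{13}$$

Now condition on the shared observation of one group. Its members act independently, so their functions $g^i$ are orthogonal. The conditional mean of $Ag^i$ is $v^i$. If $V$ is the sum of $v^i$ over the group, Cauchy–Schwarz gives $V\le\sqrt V$, so $V\le1$.

This holds outside a null set of observations, on which we set the group's local advantages to zero. Hence $\sum_iv^i\le m$. Combining (13) with Lemmas B.1 and B.2 proves the statement for $m$ groups. Singleton groups give $m=N$. ∎

**Proof of Corollary 4.4.** Take $f^i=\hat A^i$, so that $g^i=\hat A^i_\circ$ and $\sum_iv^i\le N$. Expanding (6) gives $\sum_i\bar{\mathbb E}[A^ig^i]\ge\frac12\sum_i\bar{\mathbb E}v^i$. With (11),

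$$G\ge\sum_i\bar{\mathbb E}\Big[\frac{v^i}{2C}-2k^i\Big]\ge\Big(C-\frac83\Big)\bar K\ge2(c_{N,\gamma}-1)\bar K.$$

Lemmas B.1 and B.2 finish the proof. ∎

## Appendix C. Proof of the Formula for the Critical Coefficient

The function $\psi$ is increasing and concave on $[0,\infty)$, with $\psi'(0)=2\varphi(0)=\mathbb E|Z|$. It satisfies

$$\tfrac23\min\{1,z\}\le\psi(z)\le\min\{1,z\},\qquad\psi(z)=\mathbb E\big[\operatorname{sgn}(Z)e^{zZ-z^2/2}\big]=e^{-z^2/2}\,\mathbb E\sinh(z|Z|). \tag{14}$$

We use $\operatorname{sgn}0=0$. The left side of (5) increases in $\hat c$ and the right side decreases, so the solution is unique. With $M=\min\{h,N^{1/4}\sqrt h\}$, (14) gives

$$M/3\le\hat c\le M. \tag{15}$$

In Sections C.1 and C.3, limits are taken along an arbitrary sequence with $N,h\to\infty$. By (15), $\hat c/\sqrt h\to\infty$ along it.

### C.1 The Asymptotic Upper Bound

**Lemma C.1.** *Uniformly over games with $\epsilon=1$ and over $C\ge\hat c$, the update (2) satisfies $\kappa\le(1+o(1))\,\psi(\sqrt N/\hat c)$.*

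*Proof.* Put $z=\sqrt N/\hat c$. It suffices to treat an arbitrary sequence of games, along a subsequence on which $z\to z_0\in[0,\infty]$. If $z_0=\infty$, use $\kappa\le1$.

Suppose $z_0<\infty$, and put $\lambda=e^{-z^2/2}$. Since $A$ has mean zero at each state,

$$|\bar A(s)|=\big|\mathbb E[(w-\lambda)A\mid s]\big|\le\sup_o\mathbb E\big[|w-\lambda|\,\big|\,o\big].$$

Fix any $o$ in each game. The variables $X_i=g^i/C$ are then independent and centered, and each lies in an interval of length $2/\hat c=2z/\sqrt N$. Their total variance is $\omega^2z^2$ for some $\omega\in[0,1]$. Pass to a further subsequence on which $\omega\to\omega_0$.

By Lindeberg's central limit theorem, $Y=\sum_iX_i/z$ converges in law to $\omega_0Z$. Taylor expansion gives $\sum_ik^i=(1+O(1/\hat c))\,\omega^2z^2/2$. Hoeffding's lemma gives $\sum_ik^i\le z^2/2$ and $\mathbb Ee^{yY}\le e^{y^2/2}$ for all $y$. Hence the variables

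$$\frac{|w-\lambda|}{z}=\frac{\lambda}{z}\Big|e^{zY+z^2/2-\sum_ik^i}-1\Big|\le(|Y|+z)e^{z|Y|}$$

are uniformly integrable.

If $z_0=0$, their means converge to $\omega_0\mathbb E|Z|\le\psi'(0)$. If $z_0>0$, their means converge to

$$z_0^{-1}\,\mathbb E\big|e^{\omega_0z_0Z-\omega_0^2z_0^2/2}-e^{-z_0^2/2}\big|.$$

By Jensen's inequality, multiplying the first exponential by an independent lognormal variable of mean one cannot decrease this expression. It is therefore largest at $\omega_0=1$, where it equals $\psi(z_0)/z_0$ by (14). ∎

Fix $\delta>0$ and let $C\ge(1+\delta)\hat c$, with $\epsilon=1$. Lemma C.1 and (5) give $h\kappa\le(2+o(1))\hat c$. By Lemma B.1 and (13),

$$(1-\gamma)(J(\pi')-J(\pi))\ge(2C-2-2\sqrt h-h\kappa)\bar K\ge(2\delta-o(1))\,\hat c\,\bar K.$$

The right side is eventually nonnegative, uniformly over games. Thus $\limsup c^*/\hat c\le1$.

### C.2 A Counterexample with One Active Agent

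In both counterexamples the actions are $\pm1$, the old policies are uniform, and the reward has mean zero under them at every state. Consequently $V_\pi=0$, $J(\pi)=0$ and $A=r$. If the local advantage at an observation is $g\,a^i$ for a constant $g$, the new action there has mean $\tanh(g/C)$.

**Lemma C.2.** *For $N\ge1$ and $\gamma\ge1/2$, we have $c^*(N,\gamma)\ge\sqrt h/7$, even if all observations are constant.*

*Proof.* Only the action of agent 1 matters; call it $a_t$. Let $T=\lceil h/2\rceil$, which is at most $h$ because $h\ge1$. The state records the time and the sum of past actions, and freezes at time $T$ with sum $B=a_0+\dots+a_{T-1}$. The reward is $\delta a_t$ for $t<T$ and $(\delta-\operatorname{sgn}B)a_t$ for $t\ge T$. We may take $\epsilon=1+\delta$.

By the symmetry of $B$, the local advantage is $\delta a$. The new actions are thus independent with mean $\theta=\tanh(\delta/C)$. With expectations under uniform actions,

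$$(1-\gamma)J(\pi')=\theta\Big(\delta-\gamma^T\,\mathbb E\Big[\operatorname{sgn}(B)\prod_{t<T}(1+\theta a_t)\Big]\Big)=\theta\delta\Big(1-\frac{\gamma^T\mathbb E|B|}{C}+O(\delta)\Big).$$

If $C<\gamma^T\mathbb E|B|$, this is negative for small $\delta>0$. Hence $c^*\ge\gamma^T\mathbb E|B|$.

Finally, $\gamma^T\ge\gamma^h\ge1/e$. Hölder's inequality gives $\mathbb E|B|\ge(\mathbb EB^2)^{3/2}(\mathbb EB^4)^{-1/2}\ge\sqrt{T/3}\ge\sqrt{h/6}$. The claim follows from $e\sqrt6<7$. ∎

### C.3 The Asymptotic Lower Bound

Fix $\delta\in(0,1)$ and put $C=(1-\delta)\hat c$. We construct a game with $\epsilon=1$ in which eventually $J(\pi')<0$. The proof has four parts: the construction, the return after the update, the probability of entering the trap, and the loss in the trap.

**i) Construction.** Set

$$n=\min\{N,\lfloor h^3\rfloor\},\qquad\sigma^2=n^{1/4}/h,\qquad x=\sigma/\sqrt n,\qquad T=\lceil hn^{-1/8}\rceil.$$

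By (15), eventually $C\le n^{1/4}\sqrt h$. It follows that

$$n\to\infty,\quad C\to\infty,\quad\sigma\to0,\quad\gamma^T\to1,\quad T\sigma^2\ge n^{1/8},\quad Cx\le n^{-1/8}. \tag{16}$$

We also have

$$h\,\psi(\sqrt n/C)\ge(2-o(1))\,\hat c. \tag{17}$$

When $n=N$, this follows from (5) and $C\le\hat c$. When $n=\lfloor h^3\rfloor$, it follows from $\sqrt n/C\ge\sqrt n/h\to\infty$ and $h\ge2\hat c$.

Only agents $1,\dots,n$ are active. The others always observe $0$ and affect nothing. Define

$$S(a)=\sum_{i\le n}a^i,\qquad k=n\log\cosh x\sim\sigma^2/2,\qquad\xi_t=xS(a_t)-k,\qquad\ell_t=\sum_{j<t}\xi_j.$$

Let $\mathbb P$ and $\mathbb Q$ be the laws of infinite action sequences with independent entries of mean $0$ and $\tanh x$, respectively. Then $e^{\ell_t}$ is the likelihood ratio of $\mathbb Q$ to $\mathbb P$ on the first $t$ steps. Put

$$\tau=\inf\{t\ge1:\ell_t\le0\},\qquad F=\{\tau>T,\ \ell_T\ge2\log n\}.$$

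The game has finitely many states, of four kinds.

| State | Observations of active agents | Reward | Next state |
|---|---|---|---|
| Test $(t,\ell_t)$, $0\le t<T$ | all see $1$ | $0$ | see below |
| Trap | all see $2$ | $-\operatorname{sgn}S(a)$ | trap |
| Decoy $(i,j)$, $i\le n$, $j\in\{1,2\}$ | agent $i$ sees $j$, the rest see $0$ | $a^i$ | sink |
| Sink | all see $0$ | $0$ | sink |

When $t+1<T$, the test moves to $(t+1,\ell_{t+1})$ if $\ell_{t+1}>0$, and to the sink otherwise. When $t+1=T$, it moves to the trap if $\ell_T\ge2\log n$, and to the sink otherwise. Starting from the test state $(0,0)$, the trap is therefore reached exactly on $F$.

From that start, the discounted times that the old policy spends in the test and in the trap are

$$U_1=\mathbb E_{\mathbb P}\sum_{t<\min(\tau,T)}\gamma^t\le\mathbb E_{\mathbb P}\tau,\qquad U_2=\frac{\gamma^T\,\mathbb P(F)}{1-\gamma}.$$

Part iii) shows that $F$ is eventually nonempty, so $U_2>0$. The initial distribution is proportional to the following weights, whose sum we call $\Lambda$:

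* weight $1$ on the test state $(0,0)$;
* weight $U_1Cx/(1-Cx)$ on each decoy $(i,1)$;
* weight $nU_2$ on each decoy $(i,2)$.

**ii) The return after the update.** Agent $i$ observes $1$ only in the test and in decoy $(i,1)$. It observes $2$ only in the trap and in decoy $(i,2)$. Averaging the rewards with the weights above gives

$$A^i(1,a^i)=Cx\,a^i,\qquad A^i(2,a^i)=\frac{n-b}{n+1}\,a^i,\qquad b=\mathbb E_{\mathbb P}[a^1\operatorname{sgn}S(a)]\in[0,1].$$

Under the new policy, the actions in the test thus follow $\mathbb Q$. At observation $2$ they have mean $\tanh y$, where $y=\frac{n-b}{(n+1)C}$. Let $\beta$ be the mean of $\operatorname{sgn}S(a)$ in the trap under the new policy. Then

$$\Lambda J(\pi')=\frac{nU_1Cx}{1-Cx}\tanh x+n^2U_2\tanh y-\frac{\gamma^T}{1-\gamma}\mathbb Q(F)\beta.$$

On $F$ the likelihood ratio $e^{\ell_T}$ is at least $n^2$, so $n^2\mathbb P(F)\le\mathbb Q(F)$. Also $\tanh x\le x$ and $\tanh y\le1/C$. Hence

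$$\Lambda J(\pi')\le\frac{C\sigma^2}{1-Cx}\,\mathbb E_{\mathbb P}\tau-\frac{\gamma^T}{1-\gamma}\,\mathbb Q(F)\Big(\beta-\frac1C\Big). \tag{18}$$

**iii) The probability of entering the trap.** We use a change of measure from sequential analysis (Siegmund, 1985). Under $\mathbb P$, the walk $\ell_t$ has bounded independent increments of mean $-k<0$, so $\mathbb E_{\mathbb P}\tau<\infty$. Let $X=-\ell_\tau\ge0$. Summing over the values of $\tau$ gives $\mathbb Q(\tau<\infty)=\mathbb E_{\mathbb P}e^{-X}$. Therefore

$$\mathbb Q(\tau=\infty)\ge\mathbb E_{\mathbb P}X-\tfrac12\mathbb E_{\mathbb P}X^2.$$

Since $\ell_{\tau-1}\ge0$, we have $X\le|\xi_{\tau-1}|$, and so $X^3\le\sum_{t<\tau}|\xi_t|^3$. Moreover $\mathbb E_{\mathbb P}|\xi_0|^3=O(\sigma^3)$, because $\mathbb E_{\mathbb P}(xS)^4\le3\sigma^4$ and $k\le\sigma^2/2$. Wald's identity now gives

$$\mathbb E_{\mathbb P}X=k\,\mathbb E_{\mathbb P}\tau,\qquad\mathbb E_{\mathbb P}X^3=O(\sigma^3)\,\mathbb E_{\mathbb P}\tau.$$

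By Cauchy–Schwarz, $\mathbb E_{\mathbb P}X^2=O(\sigma^{5/2})\,\mathbb E_{\mathbb P}\tau$. Thus $\mathbb Q(\tau>T)\ge(1-o(1))\frac{\sigma^2}2\mathbb E_{\mathbb P}\tau$.

Under $\mathbb Q$, the variable $\ell_T$ has mean $Tn(x\tanh x-\log\cosh x)\sim T\sigma^2/2$ and variance at most $T\sigma^2$. Since $T\sigma^2\ge n^{1/8}$, Chebyshev's inequality gives $\mathbb Q(\ell_T\ge2\log n)\to1$.

Harris's inequality (Harris, 1960) states that two coordinatewise increasing events are nonnegatively correlated under a product measure on a finite cube. Both events defining $F$ are increasing in the first $T$ joint actions. We conclude that

$$\mathbb Q(F)\ge(1-o(1))\,\frac{\sigma^2}2\,\mathbb E_{\mathbb P}\tau. \tag{19}$$

**iv) The loss in the trap.** Put $z=y\sqrt n$. We claim that $\beta\ge(1-o(1))\psi(z)$, and check this along subsequences on which $z\to z_0\in[0,\infty]$.

If $z_0=\infty$, Chebyshev's inequality gives $\beta\ge1-2/(n\tanh^2y)$, which tends to $1$ because $y\to0$. If $z_0<\infty$, symmetry and $\cosh y\le e^{y^2/2}$ give

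$$\beta=\frac{\mathbb E_{\mathbb P}\sinh(y|S|)}{\cosh^ny}\ge e^{-z^2/2}\,\mathbb E_{\mathbb P}\sinh\big(z|S|/\sqrt n\big).$$

The central limit theorem, Fatou's lemma and (14) then give $\liminf\beta/z\ge\psi(z_0)/z_0$, read as $\psi'(0)$ when $z_0=0$. This proves the claim.

Since $z=(1-o(1))\sqrt n/C$, concavity gives $\psi(z)\ge(1-o(1))\psi(\sqrt n/C)$. By (14), $C\psi(\sqrt n/C)\ge\frac23\min\{C,\sqrt n\}\to\infty$, so the term $1/C$ is negligible. Using (17) and $1/(1-\gamma)\ge h$,

$$\frac{\beta-1/C}{1-\gamma}\ge(2-o(1))\,\hat c. \tag{20}$$

Substituting (16), (19) and (20) into (18) yields

$$\Lambda J(\pi')\le\big(-\delta+o(1)\big)\,\hat c\,\sigma^2\,\mathbb E_{\mathbb P}\tau.$$

Eventually $J(\pi')<0=J(\pi)$. Since $\delta$ was arbitrary, $\liminf c^*/\hat c\ge1$.

### C.4 Proof of Theorem 4.3

Sections C.1 and C.3 show that $c^*/\hat c\to1$. By (15), $\sqrt N/\hat c$ tends to $0$ if $N/h^2\to0$, and to $\infty$ if $N/h^2\to\infty$. The two special cases in (ii) then follow from (5), using $\psi'(0)=2\varphi(0)$ and $\psi(\infty)=1$.

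For (i), note that $M\ge1$. Theorem 4.2 gives $c^*\le c_{N,\gamma}\le1+(1+2^{-1/2})M\le3M$.

By (ii) and (15), there is an absolute constant $R\ge1$ such that $c^*\ge\hat c/2\ge M/6$ whenever $N\ge R$ and $h\ge R$. In all other cases $M\le\sqrt{Rh}$, and Lemma C.2 gives $c^*\ge M/(7\sqrt R)$. Thus (i) holds with $c_0=1/(7\sqrt R)$. ∎
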